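\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eop}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\bf Partially Observed Functional Data: Optimal Estimation under Systematically Missing Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean and the covariance function of partially observed curves are estimated when the observation interval may depend on a polynomial component of the curve. For this model, Liebl and Rameseder stated pointwise $\sqrt n$-consistency, assuming differentiable curves and a point at which all curves are observed. Here the minimax risk for curves with missing endings is determined up to constants, for every H\"older smoothness $\beta>0$, every coverage probability $p$ and every sample size. Explicit estimators attain it in the supremum norm. Estimation at rate $\sqrt n$ up to a point $t$ is possible if and only if $\int_0^t(t-u)^{2\beta-1}p(u)^{-1}\rd u<\infty$, even if no curve is ever observed at $t$. The same condition yields a functional central limit theorem for the mean. The covariance is shown to be unidentified under the original assumption, and a condition that restores identification is given. For the mean, the minimax risk is also determined for every distribution of the observation interval, without a commonly observed point.
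\end{abstract}

\section{Introduction}\label{sec:int}
Standard estimators in functional data analysis average curves $X_1,\dots,X_n$ that are recorded on a common domain. Often, however, the curve $X_i$ is available only on a subinterval $D_i$. Two difficulties then arise. The curves that cover a point $t$ need not be representative of the population, and the probability $p(t)$ of covering $t$ may be small or zero.

Most of the literature excludes the first difficulty by assuming that the data are Missing Completely At Random (MCAR), i.e., that $X_i$ and $D_i$ are independent. \citet{DH13} and \citet{Kra15} average the available curves, \citet{KL20} reconstruct the missing parts, and \citet{LW22} treat short fragments. \citet{Kra19} derives limit theorems in $L^2$. Inference in the supremum norm is developed by \citet{OHKL25}, who test the MCAR assumption, and by \citet{BK26}, who allow serial dependence. Their limit theorems require $p$ to be bounded away from zero. Beyond MCAR, \citet{LESL24} adjust for missing curves by means of covariates, and \citet{AHO26} obtain nearly minimax rates for Gauss--Markov models under outcome-dependent dropout.

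The closest work is \citet{LR19}, whose model we adopt. There, $D_i$ may depend in an unspecified way on the level of $X_i$ or, more generally, on a polynomial component. Differentiation removes this component, and the Fundamental Theorem of Calculus (FTC) recovers the mean and the covariance, starting from a point at which all curves are observed. Their Theorem 2.1 states pointwise $\sqrt n$-consistency. It leaves open whether derivatives and a commonly observed point are needed, whether the convergence is uniform, and how the error depends on $p$. The last question arises already in their setup, where $D_i=[0,d_i]$ and $d_i$ has a density, so that $p(1)=0$.

We answer these questions. Theorem \ref{th1} gives the minimax risk for the mean and the covariance under every distribution of $d_i$ and every H\"older smoothness, together with a necessary and sufficient condition for $\sqrt n$-consistency. Theorem \ref{th2} does the same for the mean under every distribution of the interval $D_i$. As far as we know, both results are new even under MCAR. Proposition \ref{pr:id} shows that the covariance statement of \citet{LR19} needs an additional assumption.

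Several ideas are borrowed. Our mean estimator extends the FTC estimator, and its simplest version is the linear increments estimator of \citet{DFH07}. Telescoping sums whose terms use different sample sizes are the basis of multilevel Monte Carlo \citep{Gil08,RG15,Vih18}. Describing a minimax risk by a modulus of continuity goes back to \citet{DL91}; see \citet{PW19} for a proof by duality and \citet{MDWB23} for a variational formula in kernel regression without overlap. The main new step is Lemma \ref{le:dec}, which produces one pair of hypotheses that is hard to distinguish on all observation intervals simultaneously.

Throughout, the curves are independent and their observed parts are free of noise. Our risk bounds are sharp up to constants, and we make no claim of efficiency. Section \ref{sec:met} contains the setup, the estimators and the results. Section \ref{sec:ex} evaluates the risk in two examples. The proofs are collected in Appendix \ref{sec:app}.

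\section{Methodology}\label{sec:met}
\subsection{General Setup}
Write $\beta=r+\alpha$ with an integer $r\ge0$ and $0<\alpha\le1$. For $B\subset[0,1]$ let
\[
[g]_B=\sup_{x\ne y\in B}\frac{|g(x)-g(y)|}{|x-y|^\alpha},\qquad
\|f\|_\beta=\max_{0\le j\le r}\|f^{(j)}\|_\infty+[f^{(r)}]_{[0,1]},
\]
and $\cH^\beta=\{f\in C^r[0,1]:\|f\|_\beta<\infty\}$. Empty suprema are zero. The supremum norm over $[0,t]$ or $[0,t]^2$ is denoted by $\|\cdot\|_{\infty,t}$, and $(f\otimes g)(x,y)=f(x)g(y)$, $f^{\otimes2}=f\otimes f$. Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $\asymp$, depend on $\beta$ only.

Let $(X_i,D_i)$, $i=1,\dots,n$, be independent copies of $(X,D)$. Here $X$ is a random element of $C^r[0,1]$ with mean function $\mu$ and covariance function $\sigma$, and $D=[a,d]\subset[0,1]$, $a<d$, is a random interval with law $Q$. We observe $D_i$ and the restriction of $X_i$ to $D_i$.

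Fix $0\le K\le r+1$ and let $S$ be the space of polynomials of degree less than $K$, with $S=\{0\}$ for $K=0$. Let $X=X^S+X^{S^\perp}$ be the orthogonal decomposition in $L^2[0,1]$. We use two conditions:
\begin{itemize}
\item[(V)] $X^{S^\perp}$ is independent of $D$.
\item[(C)] $\operatorname{Cov}(X^S(s),X^{S^\perp}(t)\mid D)$ is nonrandom for all $s,t$.
\end{itemize}
Condition (V) comprises MCAR and the violations (V) and (V$^K$) of \citet{LR19}. Their main case, a dependence through vertical shifts, is $K=1$. Condition (C) is used only for the covariance. It holds under MCAR, and also if $X^{S^\perp}$ is independent of the pair $(X^S,D)$. Define the following classes of laws of $(X,D)$ with $D\sim Q$:
\begin{align*}
\cP(Q)&=\{\text{(V) holds and }\E\|X\|_\beta^2\le1\},\\
\cP_{\mathrm C}(Q)&=\{\text{(V) and (C) hold and }\E[\|X\|_\beta^4\mid D]\le1\}\subset\cP(Q).
\end{align*}
Other moment bounds reduce to these by rescaling.

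Some condition such as (C) is unavoidable:
\begin{proposition}\label{pr:id}
Let $K=1$, $D=[0,d]$, $0\le s\le t\le1$ and $\Pb(d<t)>0$. There are two laws satisfying (V), with smooth and uniformly bounded curves, under which the observed data have the same distribution but $\sigma(s,t)$ differs.
\end{proposition}
Thus the covariance part of Theorem 2.1 in \citet{LR19} fails under (V) as formally stated. The reason is that the product $X(s)X^{(1)}(t)$, which is averaged over the available curves, still contains the level of $X$.

\subsection{Taylor Estimators}\label{ssec:est}
In this subsection $D=[0,d]$, where $d$ has an arbitrary law on $(0,1]$, and $p(u)=\Pb(d\ge u)$. Order the sample so that $d_{(1)}\ge\dots\ge d_{(n)}$, breaking ties by the index. Let $X_{(j)}$ be the curve that belongs to $d_{(j)}$, and put $d_{(k)}=0$ for $k>n$. The operator
\[
T_uf(x)=\begin{cases}f(x)&\text{if }x\le u,\\ \sum_{j=0}^rf^{(j)}(u)(x-u)^j/j!&\text{if }x>u\end{cases}
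\]
continues $f$ beyond $u$ by its Taylor polynomial. We can compute $T_uX_i$ whenever $u\le d_i$. Moreover, $T_u$ fixes $S$, so that $(T_u-T_v)X_i$ is independent of $d_i$. Each such difference can therefore be averaged over the curves for which it is available.

\begin{definition}[Taylor mean]\label{def1}
With $\widehat\mu_0$ the sample mean of $T_0X_1,\dots,T_0X_n$, let
\[
\widehat\mu=\widehat\mu_0+\sum_{k=1}^n\frac1k\sum_{j=1}^k\big(T_{d_{(k)}}X_{(j)}-T_{d_{(k+1)}}X_{(j)}\big).
\]
\end{definition}

\begin{definition}[Taylor covariance]\label{def2}
With $\widehat\sigma_0$ the sample covariance of $T_0X_1,\dots,T_0X_n$ and $Z_j=(X_{(2j-1)}-X_{(2j)})/\sqrt2$, let
\[
\widehat\sigma=\widehat\sigma_0+\sum_{k=1}^{\lfloor n/2\rfloor}\frac1k\sum_{j=1}^k\Big\{\big(T_{d_{(2k)}}Z_j\big)^{\otimes2}-\big(T_{d_{(2k+2)}}Z_j\big)^{\otimes2}\Big\}.
\]
\end{definition}

The estimators use $r$, but not $\alpha$, $K$ or $p$. For $r=0$ they involve no derivatives. If the curves have $r+1$ continuous derivatives, $\widehat\mu$ agrees on $[0,d_{(1)}]$ with the $(r+1)$-fold FTC estimator of \citet{LR19}. The risk is described by
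\[
\rho_n(t)=\frac1n+\int_0^t\frac{(t-u)^{2\beta-1}}{1+np(u)}\rd u
\qquad\text{and}\qquad
\cI(t)=\int_0^t\frac{(t-u)^{2\beta-1}}{p(u)}\rd u .
\]

\begin{theorem}\label{th1}
For every $\beta>0$, every law of $d$, every $t\in(0,1]$ and every $s\in[0,t]$, the following statements hold.
\begin{itemize}
\item[(a)] For all $n\ge2$,
\[
\sup_{\cP(Q)}\E\|\widehat\mu-\mu\|_{\infty,t}^2\le C\rho_n(t),\qquad
\sup_{\cP_{\mathrm C}(Q)}\E\|\widehat\sigma-\sigma\|_{\infty,t}^2\le C\rho_n(t).
\]
\item[(b)] Let $\psi=\mu(t)$ or $\psi=\sigma(s,t)$. For all $n$, every estimator $\widetilde\psi$, even one that uses $p$, satisfies
\[
\sup_{\cP_{\mathrm C}(Q)}\Pb\big(|\widetilde\psi-\psi|^2\ge c\rho_n(t)\big)\ge\tfrac14 .
\]
\item[(c)] If $\cI(t)<\infty$, the risks in (a) are $O(1/n)$. If $\cI(t)=\infty$, then for every sequence of estimators of $\mu(t)$ or of $\sigma(s,t)$ there is a fixed law in $\cP_{\mathrm C}(Q)$ under which the sequence is not $\sqrt n$-consistent.
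\item[(d)] If $\cI(t)<\infty$, then under every law in $\cP(Q)$ the process $\sqrt n(\widehat\mu-\mu)$ converges weakly in $C[0,t]$ to a centered Gaussian process. On $[0,t)$ the limit has the covariance function of
\begin{equation}\label{eq:if}
T_0(X-\mu)(x)+\int_0^{x\wedge d}\frac{(x-u)^r}{r!\,p(u)}\rd(X-\mu)^{(r)}(u).
\end{equation}
\item[(e)] If $p(t)>0$, then (V), (C) and $\E\|X\|_\beta^4<\infty$ suffice for $\|\widehat\sigma-\sigma\|_{\infty,t}=O_p(n^{-1/2})$.
\end{itemize}
\end{theorem}

The Stieltjes integral in \eqref{eq:if} exists because its integrand has bounded variation. By (a) and (b), the pointwise and the uniform minimax risks are both of order $\rho_n(t)$, so uniformity costs no logarithmic factor. The laws used in (b) are MCAR. Hence, for missing endings, the systematic dependence changes the minimax risk by at most a constant factor.

\subsection{Generalizations}\label{ssec:gen}
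We first let $D$ depend on components other than polynomials. Suppose that $D=[0,d]$ with $d\ge d_{\min}>0$, as in \citet{LR19}. Let $S\subset\cH^\beta$ be any finite-dimensional space in which no nonzero element vanishes on $[0,d_{\min}]$, and let $\Pi f\in S$ be the least squares fit to $f$ on that interval.

\begin{corollary}\label{cor}
For such a space $S$, replace $T_uf$ by $\Pi f+T_u(f-\Pi f)$ in Definitions \ref{def1} and \ref{def2}. Then Theorem \ref{th1}(a)--(c) holds with constants that depend on $\beta$, $S$ and $d_{\min}$.
\end{corollary}

We now return to polynomial $S$ and let $D=[a,d]$ have an arbitrary law $Q$. No point needs to be covered by all curves, and no curve needs to be complete. Let $\Pi_af\in S$ be the Taylor polynomial of $f$ at $a$ of degree $K-1$, with $\Pi_a=0$ for $K=0$. Define
\[
|f|_B=[f^{(r)}]_B+\max_{K\le j\le r}\ \sup_{x\in B}|f^{(j)}(x)|,\qquad L_tf=f(t)-\E[\Pi_af(t)].
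\]
The seminorm $|f|_D$ measures how much of $f$ is visible on $D$ modulo $S$. Under (V) we have $\mu(t)=\E[\Pi_aX(t)]+L_t\mu$. The first term is the mean of an observed variable, and the difficulty of estimating the second is given by
\[
\omega_n(t,Q)=\sup\big\{L_tf:\ f\in\cH^\beta,\ |f|_{[0,1]}^2+n\,\E|f|_D^2\le1\big\}.
\]

\begin{theorem}\label{th2}
For every $\beta>0$, every law $Q$ and every $t\in[0,1]$, the following statements hold.
\begin{itemize}
\item[(a)] For all $n\ge1$, with the infimum over all estimators, which may use $Q$,
\[
\inf_{\widetilde\mu}\ \sup_{\cP(Q)}\E\big(\widetilde\mu(t)-\mu(t)\big)^2\asymp\frac1n+\omega_n(t,Q)^2 .
\]
\item[(b)] An estimator of $\mu(t)$ that is $\sqrt n$-consistent under every law in $\cP(Q)$ exists if and only if, for some $M<\infty$,
\begin{equation}\label{eq:poi}
(L_tf)^2\le M\,\E|f|_D^2\qquad\text{for all }f\in\cH^\beta .
\end{equation}
\item[(c)] There is an estimator that does not use $Q$ and has risk at most $C\{1/n+\E\,\omega_n(t,Q_n)^2\}$ on $\cP(Q)$, where $Q_n$ is the empirical law of $D_1,\dots,D_n$. This bound is $O(1/n)$, uniformly in $t$, if $[0,1]$ can be divided into finitely many closed intervals, each of which is contained in $D$ with positive probability.
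\end{itemize}
\end{theorem}

Theorem \ref{th2} concerns the mean only, since for short fragments the covariance is in general unidentified even under MCAR. We do not claim that the estimator in (c) attains the rate in (a) for every $Q$.

\section{Examples}\label{sec:ex}
\noindent\textbf{An endpoint that is never observed:} Let $D=[0,d]$, and let $p(u)$ be of exact order $(1-u)^\nu$ with $\nu>0$. Splitting the integral at $1-u=n^{-1/\nu}$ shows that $\rho_n(1)$ is of order
\[
n^{-1}\ \text{ if }\nu<2\beta,\qquad n^{-1}\log n\ \text{ if }\nu=2\beta,\qquad n^{-2\beta/\nu}\ \text{ if }\nu>2\beta .
\]
If the density of $d$ is bounded away from zero and infinity near $1$, then $\nu=1$. In this case $\sqrt n$-consistency on all of $[0,1]$ is possible exactly when $\beta>1/2$. For faster decay, the higher Taylor terms matter. If $X(u)=u$, the estimator with $r=0$ has error $1-d_{(1)}$ at the endpoint. This is of order $n^{-1/\nu}$ and misses the optimal rate whenever $2<\nu<2\beta$.

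\medskip
\noindent\textbf{Short fragments:} Let $K=1$, $\beta\le1$ and $D=[U,U+\delta]\cap[0,1]$, where $0<\delta\le1$ and $U$ is uniform on $(-\delta,1)$. Cover $[0,1]$ by adjacent intervals of length $\delta$, add up the oscillations of $f$ on them, and average over the position of the grid. This gives $|L_tf|\le2\delta^{\beta-1}\E[f]_D$, and clearly also $|L_tf|\le[f]_{[0,1]}$. Conversely, $f(u)=-|u-t|$ has $[f]_{[0,1]}\le1$, $[f]_D\le\delta^{1-\beta}$ and $L_tf=\E|a-t|\ge1/8$. By Theorem \ref{th2}(a), the minimax risk is of order $1/(1+n\delta^{2-2\beta})$, uniformly in $n$, $\delta$ and $t$.

\appendix
\section{Appendix}\label{sec:app}
\subsection{Auxiliary Results}

\begin{lemma}\label{le:max}
Let $m\in\{1,2\}$ and $\eta=\min(\alpha,1/2)$. Let $g_j$ be finitely many independent random functions on $[0,t]^m$ that vanish at the origin and satisfy
\begin{equation}\label{eq:hol}
|g_j(x)-g_j(y)|\le b_j\sum_{l=1}^m|\gamma_j(x_l)-\gamma_j(y_l)|^\eta ,
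\end{equation}
where $\E b_j^2<\infty$ and the $\gamma_j:[0,t]\to[0,1]$ are nonrandom, continuous and nondecreasing. Then $\E\|\sum_j(g_j-\E g_j)\|_{\infty,t}^2\le C\sum_j\E b_j^2$.
\end{lemma}
\noindent\textbf{Proof of Lemma \ref{le:max}:}
By symmetrization, the left side is at most $4\E\|\sum_j\epsilon_jg_j\|_{\infty,t}^2$ with independent random signs $\epsilon_j$. Condition on all $(g_j,b_j)$. Put $b^2=\sum_jb_j^2$, which we may take to be positive, and $\gamma=\sum_jb_j^2\gamma_j/b^2$. The map $z\mapsto z^{2\eta}$ is concave, and the increments of all $\gamma_j$ have the same sign. Jensen's inequality therefore gives
\[
\sum_j|g_j(x)-g_j(y)|^2\le mb^2\sum_{l=1}^m|\gamma(x_l)-\gamma(y_l)|^{2\eta}.
\]
The process $\sum_j\epsilon_jg_j$ is sub-Gaussian for the semimetric given by the square root of the left side. In this semimetric, $[0,t]^m$ has diameter at most $2b$ and is covered by $Cz^{-m/\eta}$ balls of radius $zb$, for $0<z\le2$. Dudley's inequality bounds the $L^2$-norm of the largest increment by a constant times the integral of the square root of the metric entropy \citep[Corollary 2.2.5]{vdVW96}. This integral is at most $Cb$.\eop

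The next lemma represents a function $g$, on every interval, by a single member of a fixed family. The coefficient is small wherever $g$ is nearly flat.

\begin{lemma}\label{le:dec}
Let $[g]_{[0,1]}\le1$ and $\lambda_k=2^{-k}$, $k\ge0$. There are countably many functions $G_\iota$ on $[0,1]$ with $G_\iota(0)=0$ such that:
\begin{itemize}
\item[(i)] $\sum_\iota|G_\iota(x)-G_\iota(y)|\le C|x-y|^\alpha$ for all $x,y$;
\item[(ii)] for every $k$ and every interval $I$ with $[g]_I\le\lambda_k$, there is an $\iota$ such that $g-\lambda_kG_\iota$ is constant on $I$.
\end{itemize}
Here, intervals are closed and have positive length.
\end{lemma}
\noindent\textbf{Proof of Lemma \ref{le:dec}:}

\smallskip\noindent\textbf{I: Covering.}
Fix $k$ and call an interval $I$ flat if $[g]_I\le\lambda_k$. Let $(y,z)$ be a component of the union of the interiors of all flat intervals, and pick $x_0\in(y,z)$. For $j\ge0$, let $x_{j+1}$ be the largest point of $[x_j,z]$ with $[g]_{[x_j,x_{j+1}]}\le\lambda_k$, which exists by continuity of $g$. Define $x_{-1},x_{-2},\dots$ symmetrically. A limit of the $x_j$ below $z$ would be interior to a flat interval, contradicting maximality. Hence $x_j\to z$, and likewise $x_{-j}\to y$.

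Let $\cJ_k$ consist of all $[x_{j-1},x_{j+1}]$ of positive length, over all $j$ and all components. Then $[g]_J\le2\lambda_k$ for $J\in\cJ_k$, and all but countably many points lie in at most two members of $\cJ_k$. Every flat interval $I$ lies in a member of $\cJ_k$. Indeed, $I\subset[y,z]$ for some component. If $x_0\in I$, then $I\subset[x_{-1},x_1]$ by maximality. If the left endpoint of $I$ is in $(x_{j-1},x_j]$ with $j\ge1$, then $I\subset[x_{j-1},x_{j+1}]$. The remaining case is symmetric.

For any interval $\Delta$, the inclusion $\Delta\subset J\in\cJ_k$ forces $[g]_\Delta/\lambda_k\le2$. Summing a geometric series yields
\begin{equation}\label{eq:geo}
\sum_{k\ge0}\ \sum_{J\in\cJ_k:\,J\supset\Delta}\frac{[g]_\Delta}{\lambda_k}\le8 .
\end{equation}
The index $\iota$ runs over the pairs $(k,J)$ with $J\in\cJ_k$. For (ii), it suffices to make $g-\lambda_kG_{k,J}$ constant on $J$.

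\smallskip\noindent\textbf{II: The case $\alpha=1$.}
Take $G_{k,J}(x)=\lambda_k^{-1}\int_0^xg'\one_J$. Since $|g'|\le2\lambda_k$ almost everywhere on $J$, the argument for \eqref{eq:geo} gives $\sum_{k,J}|G_{k,J}'|\le8$ almost everywhere. This implies (i).

\smallskip\noindent\textbf{III: The case $\alpha<1$.}
Fix $J$. For each dyadic interval $\Delta=[y,z]\subset J$ of length $\ell$, take the hat function that vanishes outside $(y,z)$, is linear on both halves of $\Delta$, and has height $g((y+z)/2)-(g(y)+g(z))/2$.

If $\Delta$ is a maximal dyadic subinterval of $J$, we also define a trapezoid. By maximality, $J$ ends before $z+\ell$ or begins after $y-\ell$. In the first case, the trapezoid is $0$ outside $(y,z+2\ell)$, equals $g(z)-g(y)$ on $[z,z+\ell]$, and is linear in between. Otherwise it is $0$ outside $(y-2\ell,z)$, equals $g(y)-g(z)$ on $[y-\ell,y]$, and is linear in between. In both cases it equals the chord of $g$ on $\Delta$ up to a constant, and within $J$ it is constant on either side of $\Delta$.

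Let $\phi_{J,\Delta}$ be the hat function, plus the trapezoid if $\Delta$ is maximal. It is supported in $[y-2\ell,z+2\ell]$ and satisfies
\begin{equation}\label{eq:bump}
|\phi_{J,\Delta}(x)-\phi_{J,\Delta}(x')|\le4[g]_\Delta\min\big(\ell^\alpha,\ |x-x'|\ell^{\alpha-1}\big).
\end{equation}
At each scale $\ell$, a point lies in at most six of these supports. Hence $\phi_J=\sum_{\Delta\subset J}\phi_{J,\Delta}$ converges uniformly. On a maximal $\Delta$, the hat functions sum to $g$ minus its chord (the Faber--Schauder expansion), so $g-\phi_J$ is constant there. The maximal intervals tile the interior of $J$ in a locally finite way. By continuity, $g-\phi_J$ is constant on $J$.

Put $G_{k,J}=(\phi_J-\phi_J(0))/\lambda_k$. We sum \eqref{eq:bump} first over $(k,J)$ for fixed $\Delta$, using \eqref{eq:geo}, and then over $\Delta$. Since $0<\alpha<1$,
\[
\sum_{k,J}|G_{k,J}(x)-G_{k,J}(x')|\le C\sum_{i\ge0}\min\big(2^{-i\alpha},\ |x-x'|2^{i(1-\alpha)}\big)\le C|x-x'|^\alpha .
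\]
This is (i).\eop

Below we use the following consequence of Taylor's formula:
\begin{equation}\label{eq:tay}
\|f-\Pi_af\|_\beta\le2|f|_{[0,1]}\le2\|f\|_\beta .
\end{equation}
We call two laws of $(X,D)$ \emph{$n$-close} if the laws of the observed samples of size $n$ have total variation distance at most $1/2$.

\begin{proposition}\label{pr:two}
Let $f\in\cH^\beta$ satisfy $|f|_{[0,1]}^2+n\E|f|_D^2\le1$, and put $F_D=f-\Pi_af+n^{-1/2}$. There are a constant $\tau=\tau(\beta)\in(0,1]$ and a centered random function $\Xi$, independent of $D$ and with $\|\Xi\|_\beta\le C$, such that the laws of $(\Xi,D)$ and $(\Xi+\tau F_D,D)$ are $n$-close.
\end{proposition}
\noindent\textbf{Proof of Proposition \ref{pr:two}:}
Apply Lemma \ref{le:dec} to $g=f^{(r)}$ and let $\Phi_\iota$ be the $r$-fold integral of $G_\iota$ from $0$. Define
\[
\Xi(x)=\sum_\iota\zeta_\iota\Phi_\iota(x)+\sum_{j=0}^r\zeta_j'x^j ,
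\]
where all coefficients are independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. By (i), the series converges in $C^r[0,1]$, and $\|\Phi_\iota\|_\beta\le C$ and $\|\Xi\|_\beta\le C$. Write $H^2=\int(\sqrt{h_0}-\sqrt{h_1})^2$ for the squared Hellinger distance. The square root of our density is absolutely continuous, and its derivative has squared $L^2$-norm $\pi^2/4$. Shifting one coefficient by $z$ therefore gives $H^2\le\pi^2z^2/4$.

Condition on $D$ and let $\lambda_k$ be the smallest level with $\lambda_k\ge\max(|f|_D,n^{-1/2})$. By (ii), $F_D=\lambda_k\Phi_\iota+q$ on $D$ for some $\iota$ and some polynomial $q$ of degree at most $r$. We have $|F_D^{(j)}(a)|\le|f|_D+n^{-1/2}$ for $j\le r$, so the coefficients of $q$ are bounded by $C\lambda_k$. On $D$, adding $\tau F_D$ to $\Xi$ thus amounts to shifting $r+2$ coefficients by at most $C\tau\lambda_k$ each.

The quantity $H^2$ is subadditive over independent coordinates and does not increase under measurable maps. For one observation we obtain
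\[
H^2\le C\tau^2\big(\E|f|_D^2+1/n\big)\le C\tau^2/n .
\]
For $n$ observations, $H^2\le C\tau^2$. The total variation distance is at most $H$, so a small $\tau$ suffices.\eop

\begin{lemma}\label{le:test}
Let $\psi$ be a real functional of the law of $(X,D)$.
\begin{itemize}
\item[(i)] If $\psi$ differs by $\delta$ between two $n$-close laws, then under one of them any given estimator errs by at least $\delta/2$ with probability at least $1/4$.
\item[(ii)] Let $\cB$ be a convex set of laws, closed in total variation, on which $\psi$ is affine and continuous. Suppose that $\cB$ contains $n$-close pairs $P_{0,n},P_{1,n}$ with $\sqrt n|\psi(P_{1,n})-\psi(P_{0,n})|\to\infty$. Then no sequence of estimators is $\sqrt n$-consistent under every law in $\cB$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof of Lemma \ref{le:test}:}
Part (i) is Le Cam's two-point bound. The two events on which the error is below $\delta/2$ are disjoint, so their probabilities under the respective laws sum to at most $3/2$.

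For (ii), suppose that $\widetilde\psi_n$ is $\sqrt n$-consistent throughout $\cB$. Then the sets
\[
\cB_M=\Big\{P\in\cB:\ \sup_nP^n\big(\sqrt n|\widetilde\psi_n-\psi(P)|>M\big)\le\tfrac18\Big\},\qquad M=1,2,\dots,
\]
cover $\cB$, and they are closed by Fatou's lemma. By Baire's theorem, some $\cB_M$ has an interior point $P_*$ relative to $\cB$. For some fixed $\varepsilon>0$, it then contains $(1-\varepsilon)P_*+\varepsilon P_{i,n}$ for $i=0,1$ and all $n$. These pairs are again $n$-close, because their samples arise from the original ones by the same randomization. Their values of $\psi$ differ by more than $2M/\sqrt n$ for large $n$, which contradicts (i).\eop

\subsection{Proofs of the Main Results}

\noindent\textbf{Proof of Proposition \ref{pr:id}:}
Choose $u<t$ with $\Pb(d\le u)>0$. Choose a smooth $g$ that vanishes on $[0,u]$ and has $\int_0^1g=0$, $g(s)\ge0$ and $g(t)=1$. Let $\epsilon$ be a random sign independent of $d$, and let $\chi=1-2\cdot\one\{d\le u\}$. Put
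\[
X=\epsilon(d+g),\qquad\widetilde X=\epsilon(d+\chi g).
\]
Both satisfy (V), because each of the signs $\epsilon$ and $\epsilon\chi$ is independent of $d$. They are centered and coincide on $[0,d]$. Their covariances at $(s,t)$ differ by $2(g(s)+g(t))\,\E[d\,\one\{d\le u\}]>0$.\eop

\noindent\textbf{Proof of Theorem \ref{th1}:}
Let $R_uf=f-T_uf$ and $N(u)=\#\{i:d_i\ge u\}$, and let $\E_d$ denote expectation given $d_1,\dots,d_n$. We treat the mean ($m=1$) and the covariance ($m=2$) together:
\[
\begin{array}{llll}
m=1:&\theta=\mu,&Y_j=X_{(j)},&e_u(f)=R_uf,\\
m=2:&\theta=\sigma,&Y_j=Z_j,&e_u(f)=f^{\otimes2}-(T_uf)^{\otimes2}.
\end{array}
\]
Let $\theta_u$ be the mean, respectively the covariance, of $T_uX$. Put $n_m=\lfloor n/m\rfloor$ and $v_k=d_{(mk)}$, so that $v_k=0$ for $k>n_m$. Then
\[
\widehat\theta=\widehat\theta_0+\sum_{j=1}^{n_m}W_j,\qquad W_j=\sum_{k=j}^{n_m}\frac{e_{v_{k+1}}(Y_j)-e_{v_k}(Y_j)}{k}.
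\]
Given $d_1,\dots,d_n$, the $Y_j$ are independent.

\smallskip\noindent\textbf{I: Error decomposition.}
We claim that $\E_d\,e_u(Y_j)=\theta-\theta_u$ for all $u$. For $m=1$, this follows from (V), since $R_u$ annihilates $S$. For $m=2$,
\[
e_u(Z_j)=R_uZ_j^{S^\perp}\otimes Z_j^S+Z_j^S\otimes R_uZ_j^{S^\perp}+e_u(Z_j^{S^\perp}).
\]
By (V), $Z_j^{S^\perp}$ is conditionally centered and has the covariance of $X^{S^\perp}$. Its conditional cross-covariance with $Z_j^S$ is the nonrandom function in (C). This function is also the unconditional cross-covariance of $X^{S^\perp}$ and $X^S$, because $\E[X^{S^\perp}\mid d]$ is nonrandom. Differentiation under the expectation extends these identities to derivatives up to order $r$. Hence $\E_d\,e_u(Z_j)=\E\,e_u(X-\mu)=\sigma-\sigma_u$, as claimed.

It follows that $\sum_j\E_dW_j$ telescopes to $\theta_{v_1}-\theta_0$, and
\begin{equation}\label{eq:dec}
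\widehat\theta-\theta=(\widehat\theta_0-\theta_0)+\sum_j(W_j-\E_dW_j)-\E_d\,e_{v_1}(Y_1).
\end{equation}
Summation by parts gives
\begin{equation}\label{eq:abel}
W_j=\sum_{k=j+1}^\infty\frac{e_{v_k}(Y_j)}{k(k-1)}-\frac{e_{v_j}(Y_j)}j .
\end{equation}
For $k>j$, the set of $z\in(0,1]$ with $\lceil j/z\rceil=k$ has length $j/(k(k-1))$. Consequently,
\begin{equation}\label{eq:mix}
\sum_j(W_j-\E_dW_j)=\int_0^1M_z\rd z-M_1,\qquad
M_z=\sum_{j=1}^{n_m}\frac{e_{v_{\lceil j/z\rceil}}(Y_j)-\E_d\,e_{v_{\lceil j/z\rceil}}(Y_j)}j .
\end{equation}

\smallskip\noindent\textbf{II: Parts (a) and (e).}
If $u\ge t$, then $e_u(f)$ vanishes on $[0,t]^m$. For $u<t$, put $h(x)=(x-u)_+/(t-u)$. The function $R_uf$ vanishes on $[0,u]$, and its $r$-th derivative is $f^{(r)}(x\vee u)-f^{(r)}(u)$. Therefore
\[
|R_uf(x)-R_uf(y)|\le[f^{(r)}]_{[0,1]}\,(t-u)^\beta\,|h(x)-h(y)|^{\min(\beta,1)},\qquad x,y\in[0,t].
\]
For $m=2$ we have $e_u(f)=R_uf\otimes f+f\otimes R_uf-(R_uf)^{\otimes2}$. In both cases, $e_u(f)$ thus vanishes at the origin and satisfies \eqref{eq:hol} with $\gamma(x)=(x+h(x))/2$ and
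\[
b=C(t-u)^\beta[f^{(r)}]_{[0,1]}\quad(m=1),\qquad b=C(t-u)^\beta\|f\|_\beta^2\quad(m=2).
\]
For $f=Y_j$ we get $\E_d\,b^2\le C(t-u)^{2\beta}$. For $m=1$, this holds because $[X^{(r)}]_{[0,1]}$ is a function of $X^{S^\perp}$ and hence independent of $d$. For $m=2$, it is the moment condition in $\cP_{\mathrm C}(Q)$.

For $u>0$, the inequality $u>v_k$ is equivalent to $N(u)<mk$. Hence
\[
(t-v_k)_+^{2\beta}=2\beta\int_0^t(t-u)^{2\beta-1}\one\{N(u)<mk\}\rd u .
\]
Moreover, $m\lceil j/z\rceil\le4j/z$ and $\sum_{j>x}j^{-2}\le4/(1+x)$ for $x\ge0$. Lemma \ref{le:max} now gives
\[
\E_d\|M_z\|_{\infty,t}^2\le C\sum_j\frac{(t-v_{\lceil j/z\rceil})_+^{2\beta}}{j^2}\le\frac Cz\,\Gamma,\qquad
\Gamma=\int_0^t\frac{(t-u)^{2\beta-1}}{1+N(u)}\rd u .
\]
Since $\int_0^1z^{-1/2}\rd z<\infty$, Minkowski's inequality and \eqref{eq:mix} yield $\E_d\|\sum_j(W_j-\E_dW_j)\|_{\infty,t}^2\le C\Gamma$. The last term in \eqref{eq:dec} has squared norm at most $C(t-v_1)_+^{2\beta}\le C\Gamma$. The first term has mean squared norm at most $C/n$, because $T_0X$ is a polynomial whose $r+1$ coefficients have bounded moments of order $2m$. Finally, $N(u)$ is binomial, so
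\[
\E\frac1{1+N(u)}\le\min\Big(1,\frac1{np(u)}\Big)\le\frac2{1+np(u)} .
\]
This proves (a).

For (e), let $k_0=\lfloor N(t)/2\rfloor$, so that $k_0/n\to p(t)/2>0$ almost surely. For $k\le k_0$, $e_{v_k}$ vanishes on $[0,t]^2$. When $k_0\ge1$, the last term in \eqref{eq:dec} is therefore zero, and the remaining coefficients in \eqref{eq:abel} have absolute sum at most $2/k_0$. Each $e_u(f)$ is $\eta$-H\"older with constant $C\|f\|_\beta^2$. Lemma \ref{le:max} with $\gamma_j(x)=x$ bounds the conditional mean squared norm of the middle term in \eqref{eq:dec} by $Ck_0^{-2}\sum_i\E_d\|X_i\|_\beta^4=O_p(1/n)$. The first term is treated as before.

\smallskip\noindent\textbf{III: Parts (b) and (c).}
For $k\ge0$ put $x_k=t2^{-k}$, $q_k=1+np(t-x_k)$ and $c_k=x_k^\beta/q_k$. Define
\[
f_0(u)=\sum_{k\ge0}c_k(u-t+x_k)_+^\beta,\qquad A=f_0(t)=\sum_{k\ge0}\frac{x_k^{2\beta}}{q_k}.
\]
Since $p$ is nonincreasing, splitting the integral at the points $t-x_k$ gives
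\[
\rho_n(t)-\frac1n\le\sum_{k\ge0}\frac{x_k^{2\beta}}{2\beta\,q_{k+1}}\le CA .
\]
Furthermore, $|f_0|_{[0,d]}\le C\sum_kc_k\one\{d\ge t-x_k\}$, and so
\[
|f_0|_{[0,1]}^2+n\E|f_0|_D^2\le C\sum_{k,l}c_kc_lq_{k\vee l}\le C\sum_kc_k\sum_{l\ge k}x_l^\beta\le C_1A
\]
with $C_1=C_1(\beta)$. Proposition \ref{pr:two} therefore applies to $f=f_0/\sqrt{C_1A}$. Here $a=0$ and $\Pi_0f=0$. Thus $F_D=F=f+n^{-1/2}$ is nonrandom and nonnegative, and $F(t)^2\ge c\rho_n(t)$.

Let $\epsilon$ be an independent random sign. For $\vartheta\in\{0,\tau\}$ consider
\[
X=\kappa(\Xi+\vartheta F)\ \text{ for the mean},\qquad X=\kappa\epsilon(1+\Xi+\vartheta F)\ \text{ for the covariance},
\]
where $\kappa=\kappa(\beta)>0$ ensures $\|X\|_\beta\le1$. These laws are MCAR and belong to $\cP_{\mathrm C}(Q)$. Both pairs are $n$-close, since their samples are randomizations of those in Proposition \ref{pr:two}. In the first pair, $\mu(t)$ differs by $\kappa\tau F(t)$. In the second,
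\[
\sigma(s,t)=\kappa^2\big\{(1+\vartheta F(s))(1+\vartheta F(t))+\E\,\Xi(s)\Xi(t)\big\}
\]
differs by at least $\kappa^2\tau F(t)$. Lemma \ref{le:test}(i) gives (b).

By monotone convergence, $n\rho_n(t)\uparrow1+\cI(t)$. The first claim in (c) thus follows from (a). The second follows from Lemma \ref{le:test}(ii). For the mean, take for $\cB$ all MCAR laws with $D\sim Q$ and $\|X\|_\beta\le1$. For the covariance, require in addition $\mu=0$, which makes $\sigma(s,t)$ affine.

\smallskip\noindent\textbf{IV: Part (d).}
Let $\G_n=\sqrt n(\widehat\mu-\mu)$ and fix $0<y<t$. As $\cI(t)<\infty$, we have $p(y)>0$. Apply $R_y$ to \eqref{eq:dec}. Since $R_yT_0=0$ and $R_yR_u=R_{y\vee u}$, the first term disappears and every $v_k$ is replaced by $v_k\vee y$. The argument in part II then gives
\begin{equation}\label{eq:tail}
\sup_n\E\|\G_n-T_y\G_n\|_{\infty,t}^2\le C\int_y^t\frac{(t-u)^{2\beta-1}}{p(u)}\rd u\longrightarrow0\qquad(y\uparrow t).
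\end{equation}
The function $T_y\G_n$ is a continuous linear image of the polynomial $T_0\G_n$ and of $\G_n^{(r)}-\G_n^{(r)}(0)\in C[0,y]$. If $N(y)>0$, the latter equals $\Lambda_nV_n$, where
\[
V_n(u)=\frac1{\sqrt n}\sum_{i=1}^n\big\{(X_i-\mu)^{(r)}(u\wedge d_i)-(X_i-\mu)^{(r)}(0)\big\},\qquad
\Lambda_nV(x)=\int_0^x\frac n{N(u)}\rd V(u).
\]
The summands of $V_n$ are i.i.d., centered by (V), and have square integrable $\alpha$-H\"older norm. Such processes satisfy the central limit theorem in $C[0,y]$ \citep{JM75}. Together with the multivariate central limit theorem, this gives a joint centered Gaussian limit for $(T_0\G_n,V_n)$.

Integration by parts shows that $\Lambda_n$ has norm at most $2n/N(y)$ on $C[0,y]$. Likewise, $\Lambda V(x)=\int_0^xp^{-1}\rd V$ is a bounded operator. By the Glivenko--Cantelli theorem, almost surely $\Lambda_nV\to\Lambda V$ for all $V\in C^1[0,y]$. As the norms are eventually bounded, the convergence is uniform on compact subsets of $C[0,y]$. Tightness of $V_n$ gives $(\Lambda_n-\Lambda)V_n\to0$ in probability. Hence $T_y\G_n$ converges weakly in $C[0,t]$ to a centered Gaussian process $\G^y$. Integrating $r$ times shows that on $[0,y]$ it has the covariance of \eqref{eq:if}.

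By \eqref{eq:tail}, the laws of $\G_n$ form a Cauchy sequence in the bounded Lipschitz metric, which is complete. Their limit is also the weak limit of $\G^y$ as $y\uparrow t$. It is therefore centered Gaussian, and it agrees in law with $\G^y$ on $[0,y]$.\eop

\noindent\textbf{Proof of Corollary \ref{cor}:}
The modified operator is computable from a curve observed on $[0,d]$ whenever $u\le d$. Its remainder is $R_u(f-\Pi f)$, which annihilates $S$. Moreover, $\|f-\Pi f\|_\beta\le C\|f\|_\beta$, and $X-\Pi X$ is a function of $X^{S^\perp}$. For $u=0$, the operator is bounded and has finite-dimensional range. Parts I and II above therefore apply with $R_u(f-\Pi f)$ in place of $R_uf$. The laws in part III are MCAR, so they satisfy (V) and (C) for every $S$.\eop

\noindent\textbf{Proof of Theorem \ref{th2}:}
Write $\omega_n=\omega_n(t,Q)$. By \eqref{eq:tay}, $|L_tf|\le2|f|_{[0,1]}$, so $\omega_n\le2$.

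\smallskip\noindent\textbf{I: Lower bound in (a).}
Choose $f$ satisfying the constraint in the definition of $\omega_n$, with $L_tf\ge\omega_n/2$. In the notation of Proposition \ref{pr:two}, take $X=\kappa\Xi$ and $X=\kappa(\Xi+\tau F_D)$. Both satisfy (V), because $F_D$ depends on $D$ only through $\Pi_af\in S$. By \eqref{eq:tay}, a suitable $\kappa=\kappa(\beta)$ gives $\|X\|_\beta\le1$. The two laws are $n$-close, and their means at $t$ differ by $\kappa\tau(L_tf+n^{-1/2})$. Lemma \ref{le:test}(i) gives the lower bound.

\smallskip\noindent\textbf{II: Upper bound in (a).}
We first discretize. Let $D^l=D\cap2^{-l}\mathbb Z$ and define $\omega^{(l)}$ like $\omega_n$, with $D^l$ in place of $D$. The sequence $\omega^{(l)}\ge\omega_n$ is nonincreasing, and we claim that its limit is $\omega_n$. Take $f_l$ satisfying the $l$-th constraint, with $L_tf_l\ge\omega^{(l)}-1/l$. Since $L_t$ and all seminorms vanish on $S$, we may assume $\Pi_0f_l=0$. By \eqref{eq:tay} and the Arzel\`a--Ascoli theorem, a subsequence converges in $C^r[0,1]$ to some $f$. By lower semicontinuity, $f$ satisfies every discretized constraint. Since $|f|_{D^l}\uparrow|f|_D$, it also satisfies the original one. Hence $\lim_l\omega^{(l)}=L_tf\le\omega_n$.

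Fix $l$ with $(\omega^{(l)})^2<\omega_n^2+1/n$. Let $B$ run over the finitely many sets with $\pi_B=\Pb(D^l=B)>0$. On tuples $(f_*,(f_B)_B)$ of elements of $\cH^\beta$, consider the seminorm
\[
\Big(|f_*|_{[0,1]}^2+n\sum_B\pi_B|f_B|_B^2\Big)^{1/2}.
\]
On the diagonal, $L_t$ has norm $\omega^{(l)}$. A Hahn--Banach extension yields linear functionals $w_*$ and $w_B$ with
\begin{equation}\label{eq:hb}
L_t=w_*+\sum_B\pi_Bw_B,\qquad\|w_*\|^2+\frac1n\sum_B\pi_B\|w_B\|^2<\omega_n^2+\frac1n,
\end{equation}
where the norms are dual to $|\cdot|_{[0,1]}$ and $|\cdot|_B$. Each $w_B$ vanishes on the kernel of $|\cdot|_B$. It therefore annihilates $S$ and is a linear combination of the finitely many values $f^{(j)}(x)$ with $x\in B$ and $j\le r$. Define the estimator
\[
\widetilde\mu(t)=\frac1n\sum_{i=1}^n\big\{\Pi_{a_i}X_i(t)+w_{D_i^l}(X_i)\big\}=\frac1n\sum_{i=1}^nX_i(t)+\frac1n\sum_{i=1}^nU_i ,
\]
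where $U_i=w_{D_i^l}(X_i)-(X_i-\Pi_{a_i}X_i)(t)$. Both $U_i$ and $|X_i|_{[0,1]}$ depend on $X_i$ only through $X_i^{S^\perp}$. By (V) and \eqref{eq:tay},
\begin{equation}\label{eq:U}
\E[U_i\mid D_i]=w_{D_i^l}(\mu)-(\mu-\Pi_{a_i}\mu)(t),\qquad\E[U_i^2\mid D_i]\le\big(\|w_{D_i^l}\|+2\big)^2 .
\end{equation}
In particular, $\E U_i=-w_*(\mu)$, where $|\mu|_{[0,1]}\le1$. Hence
\begin{equation}\label{eq:risk}
\E\Big(\frac1n\sum_iU_i\Big)^2\le\|w_*\|^2+\frac2n\sum_B\pi_B\|w_B\|^2+\frac8n\le2\omega_n^2+\frac{10}n .
\end{equation}
As $\operatorname{Var}X(t)\le1$, the upper bound follows.

\smallskip\noindent\textbf{III: Part (b).}
We have
\[
n\omega_n^2=\sup_{f\in\cH^\beta\setminus S}\frac{(L_tf)^2}{|f|_{[0,1]}^2/n+\E|f|_D^2}.
\]
This is nondecreasing in $n$, and it is bounded exactly when \eqref{eq:poi} holds. If it is bounded, (a) provides the estimator. Otherwise, apply Lemma \ref{le:test}(ii) to the pairs from part I, with $\cB$ the set of laws in $\cP(Q)$ under which $\|X\|_\beta\le1$. This set is closed, and it is convex because $Q$ is fixed.

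\smallskip\noindent\textbf{IV: Part (c).}
Carry out part II with $Q_n$ in place of $Q$, also in the definition of $L_t$. The inequality in \eqref{eq:hb} is strict, and its left side is continuous in the finite-dimensional argument $(w_B)_B$. We may thus take the first solution in a fixed countable dense list over all $l$, which is a measurable choice. Given $D_1,\dots,D_n$, the $U_i$ are independent, have the moments in \eqref{eq:U}, and their means average to $-w_*(\mu)$. So \eqref{eq:risk} holds conditionally, with $\omega_n(t,Q_n)$ in place of $\omega_n$. This proves the risk bound.

Finally, let $I_1,\dots,I_h$ be the intervals in (c) and $N_j=\#\{i:I_j\subset D_i\}$. Every $f$ satisfying the empirical constraint has $(1+N_j)|f|_{I_j}^2\le1$. Since $|f|_{[0,1]}\le\sum_j|f|_{I_j}$ up to a factor of at most two,
\[
\E\,\omega_n(t,Q_n)^2\le16h\sum_{j=1}^h\E\frac1{1+N_j}\le\frac{16h}n\sum_{j=1}^h\frac1{\Pb(I_j\subset D)} .
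\]
The right side does not depend on $t$.\eop

\end{document}
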